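# A QUADRATIC MEMORY THRESHOLD FOR HYBRID METHODS WITH DETERMINISTIC CUT SELECTION UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex subset of $\mathbb R^d$, and consider the problem of finding the nearest point of $F(S)\cap(A+B)^{-1}0$, where $S$ is super hybrid, $A$ is inverse strongly monotone and $B$ is maximal monotone. The shrinking projection method adds one half-space, or cut, at each step and never removes one. We ask how many cuts must be kept for superpolynomial convergence, assuming a linear error bound and allowing only deletions that leave the current iterate unchanged. Although $d$ cuts suffice for convergence, the answer for deterministic rules is of order $d^2$. We give a rule that keeps at most $3d^2+d$ cuts and has error $O(\exp(-cn^{1/d}))$. Conversely, for every deterministic rule that keeps fewer than $(d-1)(d-2)/2$ cuts, there is a nonexpansive mapping on a polyhedral cone which satisfies the error bound and for which the error decays at most polynomially. Both bounds also hold for Kelley's cutting-plane method with least-norm tie-breaking. If cuts may be merged, we prove the weaker statement that a uniform superpolynomial rate requires at least $d$ half-spaces.

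**Key Words and Phrases**: Super hybrid mapping, nonexpansive mapping, hybrid method, shrinking projection method, constraint dropping, rate of convergence.

**2020 Mathematics Subject Classification**: 47J25, 47H05, 47H09, 90C25.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and write $F(T)$ for the fixed point set of a mapping $T:C\to H$. Following Kocourek, Takahashi and Yao [9], we call $T$ generalized hybrid if, for some real $\alpha$ and $\beta$,
$$\alpha\|Tu-Tv\|^2+(1-\alpha)\|u-Tv\|^2\le\beta\|Tu-v\|^2+(1-\beta)\|u-v\|^2$$
for all $u,v\in C$. The choices $(\alpha,\beta)=(1,0)$ and $(2,1)$ give the nonexpansive and the nonspreading mappings. A mapping $S:C\to H$ is super hybrid with parameter $\gamma\ne-1$ precisely when $T=(S+\gamma I)/(1+\gamma)$ is generalized hybrid; see [17].

Let $S$ and $T$ be such a pair. Let $A:C\to H$ be $\nu$-inverse strongly monotone, that is, $\langle u-v,Au-Av\rangle\ge\nu\|Au-Av\|^2$ with $\nu>0$. Let $B$ be a maximal monotone operator with domain in $C$ and resolvents $J_\lambda=(I+\lambda B)^{-1}$. We assume that $\Omega=F(S)\cap(A+B)^{-1}0$ is nonempty. We fix $x\in C$, let $z_0$ be the point of $\Omega$ nearest to $x$, and put $D=\|x-z_0\|$.

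Kuo and Takahashi [10] approximate $z_0$ by starting from $x_1=x$ and forming the cuts
$$\begin{cases}z_n=J_{\lambda_n}(I-\lambda_nA)x_n,\\ y_n=\alpha_nx_n+(1-\alpha_n)Tz_n,\\ H_n=\{z\in H:\|y_n-z\|\le\|x_n-z\|\},\end{cases}\tag{1.1}$$
where $0\le\alpha_n\le a<1$ and $0<b\le\lambda_n\le c<2\nu$. They prove strong convergence for two ways of using these cuts. The hybrid method of Haugazeau [6] and of Nakajo and Takahashi [12] merges all earlier cuts into one half-space. The shrinking projection method [16] keeps every cut, so that its subproblems grow without bound.

It is natural to keep only some of the cuts. Put $C[M]=C\cap\bigcap_{k\in M}H_k$, start with $M_1=\emptyset$, and let
$$x_{n+1}=P_{C[M_n\cup\{n\}]}x,\qquad M_{n+1}\subset M_n\cup\{n\},\qquad P_{C[M_{n+1}]}x=x_{n+1},\tag{1.2}$$
where $P$ denotes the metric projection. A *selection rule* is a deterministic procedure that chooses such a set $M_{n+1}$ from $C$, $x$ and the whole history $H_1,\dots,H_n$. It must apply whenever these half-spaces have a common point in $C$ and $x_k\notin H_k$ for all $k\le n$.

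Topkis [18] and Eaves and Zangwill [4] showed, under suitable assumptions, that cutting-plane methods still converge when inactive cuts are dropped; see Combettes [3] for a general theory. In $\mathbb R^d$, one can always satisfy (1.2) with $d$ cuts. Rates are usually studied under a linear error bound, which for our problem reads
$$\operatorname{dist}(u,\Omega)\le\kappa\big(\|u-Su\|+\|u-J_b(I-bA)u\|\big)\quad\text{for }u\in C\text{ with }\|u-z_0\|\le D.\tag{1.3}$$
It holds, for example, in $\mathbb R^d$ when the graphs of $S$, $A$ and $B$ are finite unions of polyhedra [14].

Under a condition of this kind, Pang [13] obtained the rate $O(n^{-1/2})$ for Haugazeau's method. He showed that the method can be sublinear in a very simple example, and suggested keeping more half-spaces. For Kelley's closely related method [7], the standard bound on the number of steps is of order $\varepsilon^{-d}$, even when all cuts are kept [11]. Linear rates are known for special polyhedral problems with memory of order $d$ [19], and under nondegeneracy assumptions [5].

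In this paper, we determine the order of the memory that a selection rule needs to converge faster than every power of $1/n$ under (1.3) alone. It is quadratic in the dimension.

* There is a selection rule, using none of the constants of the problem, that keeps at most $3d^2+d$ cuts and converges superpolynomially (Theorem 3.2).
* Every selection rule that keeps fewer than $(d-1)(d-2)/2$ cuts is at best polynomially fast for some nonexpansive mapping satisfying (1.3) (Theorem 4.1). For $d\ge6$, this includes the classical rule of keeping only a minimal set of active cuts.

Both proofs use about $d$ nested levels, each of which needs about $d$ cuts. Our way of counting levels was suggested by Clarkson's algorithms for linear programming [2]. Section 5 transfers both results to Kelley's method.

The quadratic lower bound concerns the selection of cuts. When cuts may also be merged, we prove only that $d$ half-spaces are necessary (Theorem 4.4), and the true order remains open. Methods that evaluate the operators at central points, such as the ellipsoid method, are outside our scope. Our constants are large and have not been optimized.

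## 2. Preliminaries

The assumptions on $S$, $A$, $B$, $\{\alpha_n\}$ and $\{\lambda_n\}$ made in Section 1 remain in force. The set $\Omega$ is closed and convex, $F(T)=F(S)$, and $\|Tu-p\|\le\|u-p\|$ for $u\in C$ and $p\in F(T)$. For $0<\lambda\le2\nu$, the mapping $U_\lambda=J_\lambda(I-\lambda A)$ is nonexpansive and $F(U_\lambda)=(A+B)^{-1}0$; see [1, 10].

Let $p\in\Omega$. The monotonicity of $B$ and the inverse strong monotonicity of $A$ give
$$2\langle x_n-z_n,z_n-p\rangle\ge2\lambda_n\langle Ax_n-Ap,z_n-p\rangle\ge-\frac{\lambda_n}{2\nu}\|x_n-z_n\|^2.$$
With $\omega=1-c/(2\nu)$, it follows that
$$\|Tz_n-p\|^2\le\|z_n-p\|^2\le\|x_n-p\|^2-\omega\|x_n-z_n\|^2.\tag{2.1}$$
Hence $\Omega\subset H_n$. Since $x_n=P_{C[M_n]}x$, and since $z_0$ and $x_{n+1}$ belong to $C[M_n]$, we have
$$\|x_n-x\|^2+\|x_n-z_0\|^2\le D^2,\qquad\|x_n-x\|^2+\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x\|^2.\tag{2.2}$$
If $y_n=x_n$, then (2.1) gives $x_n\in\Omega$, and so $x_n=z_0$. In that case we stop and regard the sequence as constant. Otherwise $H_n$ is a half-space that does not contain $x_n$.

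**Lemma 2.1.** *Assume (1.3), and put $K_0=1+\kappa+\kappa|1+\gamma|$ and $\theta=(1-a)\omega/(16K_0^2)$. Then $\operatorname{dist}(x_n,H_n)\ge\theta\operatorname{dist}(x_n,\Omega)$.*

*Proof.* For $u\in C$ and $\lambda\ge b$, put $v=u-U_bu$ and $v'=u-U_\lambda u$. The monotonicity of $B$ gives $\langle v/b-v'/\lambda,v'-v\rangle\ge0$. Thus $(\|v\|-\|v'\|)(\|v\|/b-\|v'\|/\lambda)\le0$, and so $\|v\|\le\|v'\|$. In particular,
$$\|z_n-U_bz_n\|\le\|z_n-U_{\lambda_n}z_n\|\le\|x_n-z_n\|.$$
Write $\delta=\operatorname{dist}(x_n,\Omega)$, $s=\|x_n-z_n\|$ and $e=\|x_n-Tz_n\|$. By (2.1) and (2.2), we may apply (1.3) at $z_n$. Since $I-S=(1+\gamma)(I-T)$, this yields $\delta\le K_0(s+e)$.

Next, (2.1) with $p=P_\Omega x_n$ gives $\omega s^2\le2\delta e$ and $e\le2\delta$. Therefore $\delta^2\le8K_0^2\delta e/\omega$. The assertion follows from $\operatorname{dist}(x_n,H_n)=(1-\alpha_n)e/2$. □

We shall use Kirszbraun's theorem [8].

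**Theorem 2.2.** *A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

The next lemma is a standard consequence of Helly's theorem [15, Theorem 21.6].

**Lemma 2.3.** *Let $H_k=\{\ell_k\le0\}$, $k\in M$, be finitely many half-spaces with a common point, where the affine functions $\ell_k$ have gradients in a $d$-dimensional subspace $V$. Let $U$ be a convex set disjoint from $\bigcap_{k\in M}H_k$. Then $U$ is disjoint from $\bigcap_{k\in E}H_k$ for some $E\subset M$ with $|E|\le d$. Moreover, given $u_1,\dots,u_n\in U$, there are $\mu_k\ge0$ with $\sum_{k\in E}\mu_k\ell_k(u_i)>0$ for all $i$.*

*Proof.* Project all the sets orthogonally onto $V$. By Helly's theorem, some $d+1$ or fewer of the images have no common point, and the image of $U$ must be among them. For the last assertion, strictly separate the image of $\operatorname{co}\{u_1,\dots,u_n\}$ under $(\ell_k)_{k\in E}$ from the nonpositive orthant. □

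We also need a counting lemma. Its proof uses the familiar device of a basis with maximal determinant.

**Lemma 2.4.** *Let $R\ge1$ and $\tau>0$. Let $(m_{ki})$ be a $J\times J$ matrix of rank at most $r$ such that $|m_{ki}|\le R$ and $m_{ii}\le-\tau$ for all $k,i$, and $0\le m_{ki}\le1$ for $k>i$. Then*
$$J+1\le(1+r\log_2R)\big(1+(1+4r/\tau)^r\big).$$

*Proof.* We may assume that the columns $v_1,\dots,v_J$ span a space of dimension exactly $r\ge1$. Fix a determinant on this space. For $0\le n\le J$, let $\Delta_n$ be the largest absolute determinant of $r$ vectors chosen from
$$v_1,\dots,v_n,\ v_1/R,\dots,v_J/R.$$
Then $0<\Delta_0\le\dots\le\Delta_J\le R^r\Delta_0$.

Suppose that $n<n'$ and $\Delta_{n'}\le2\Delta_n$, and let $b_1,\dots,b_r$ realize $\Delta_n$. By Cramer's rule, each $v_k$ with $k\le n'$ has coefficients in $[-2,2]$ in this basis. For $k>n$, the point $(b_1(k),\dots,b_r(k))$ lies in $[-1,1]^r$. If $n<k<k'\le n'$, then $v_k(k')-v_k(k)\ge\tau$. So the points belonging to $k$ and $k'$ are at least $\tau/(2r)$ apart in the maximum norm. Hence $n'-n\le(1+4r/\tau)^r$.

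The lemma follows by grouping the indices $0,\dots,J$ according to the integer part of $\log_2(\Delta_n/\Delta_0)$. □

## 3. A strong convergence theorem with quadratic memory

In this section, $H_n=\{\ell_n\le0\}$, where the affine functions $\ell_n$ have gradients in a fixed subspace of dimension $d\ge1$. For the cuts (1.1), we normalize these gradients to have norm one. Put $r=d+1$, so that the functions $\ell_n$ span a space of dimension at most $r$.

Our rule stores indices in $d$ disjoint boxes $W_1,\dots,W_d$, whose union before step $n$ is $M_n$. Some indices in a box are *marked*. Box $l$ also carries an affine function $h_l$, which serves for bookkeeping only. To *empty* a box means to remove its indices and marks and to put $h_l=0$. Initially, all boxes are empty.

Suppose that $x_{n+1}$ has been computed. By (2.2), the convex set
$$U=\{u\in C:\|u-x\|<\|x_{n+1}-x\|\}$$
contains $x_1,\dots,x_n$. Lemma 2.3 gives $E_n\subset M_n\cup\{n\}$ with $|E_n|\le d$, and weights $\mu_k\ge0$, such that $P_{C[E_n]}x=x_{n+1}$ and
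$$\sum_{k\in E_n}\mu_k\ell_k(x_i)>0\quad\text{for }i\le n.\tag{3.1}$$
Lagrange multipliers of this projection, when they exist, are such weights. Since $x_n\in C[M_n]$, we have $n\in E_n$ and $\mu_n>0$.

**The box rule.** At step $n$, proceed as follows.

1. Let $l=l(n)$ be the least number with $E_n\cap W_l=\emptyset$. It exists because $|E_n\setminus\{n\}|<d$.
2. Put $Y_n=E_n\setminus(W_1\cup\dots\cup W_{l-1})$, and scale the weights so that $\sum_{k\in Y_n}\mu_k=1$. Let $k(n)\in Y_n$ have the largest weight, and put
$$q_n=\sum_{k\in Y_n}\mu_k\ell_k,\qquad f_n=\mu_{k(n)}\ell_{k(n)}.$$
3. Empty the boxes $l+1,\dots,d$. If box $l$ already has $r$ marked indices, empty it too.
4. Add $Y_n$ to $W_l$, mark $k(n)$, and add $q_n-f_n$ to $h_l$.
5. Keep in $W_l$ only $Y_n$, the marked indices, and at most $d$ indices whose cuts together imply $h_l\le0$.

By induction, the cuts in $W_l$ imply $h_l\le0$ after operation 4. So operation 5 is possible, by Lemma 2.3 with $U=\{h_l>0\}$. Since $E_n\subset M_{n+1}$, this is a selection rule. Each box holds at most $3d+1$ indices, and hence $|M_n|\le3d^2+d$.

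**Lemma 3.1.** *For $0<\theta\le1$, there is a constant $K=K(d,\theta)$ with the following property. Suppose that the box rule performs $N$ steps, and that numbers $\delta_i>0$ and $R\ge1$ satisfy*
$$-R\delta_i\le\ell_k(x_i)\le\delta_i,\qquad\ell_i(x_i)\ge\theta\delta_i\qquad(k,i\le N).$$
*Then $N<(K\log_2(2R))^d$.*

*Proof.* For an affine function $f$, write $f[i]=f(x_i)/\delta_i$. An *$l$-run* is a maximal interval of steps $n\le N$ with $l(n)\ge l$. Its steps with $l(n)=l$ are called *deposits*. We first bound the number of deposits in one $l$-run.

The boxes $l,\dots,d$ are empty at the start of the run, and the other boxes do not change during it. So every $x_i$ with $i$ in the run satisfies the cuts in $W_1\cup\dots\cup W_{l-1}$. If $n$ is a deposit and $i\le n$ belongs to the run, then (3.1) gives
$$0<q_n[i]\le1,\qquad|f_n[i]|\le1,\qquad f_n[k(n)]\ge\theta/d.\tag{3.2}$$
Here the lower bound on $f_n[i]$ follows from $q_n[i]>0$ and $(q_n-f_n)[i]\le1$.

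Moreover, $Y_n\subset\{n\}\cup W_{l+1}\cup\dots\cup W_d$, and these boxes are emptied at each deposit. Thus $k(n)$ belongs to the run and is later than the preceding deposit.

Put $\tau=r^{-1}(1+d/\theta)^{-r-1}$. Let $n_1<\dots<n_{r+1}$ be consecutive deposits such that box $l$ is empty, or is emptied, at step $n_1$. Put $k_j=k(n_j)$. We claim that
$$q_{n_i}[k_j]\le-\tau\quad\text{for some }i<j.\tag{3.3}$$
For $j\ge2$, the point $x_{k_j}$ satisfies all cuts that are in box $l$ after step $n_{j-1}$. Hence $f_{n_i}[k_j]\le0$ for $i<j$, and $\sum_{i<j}(q_{n_i}-f_{n_i})[k_j]\le0$. If (3.3) fails, it follows that
$$\sum_{i<j}|f_{n_i}[k_j]|\le-\sum_{i<j}q_{n_i}[k_j]\le r\tau.$$
The $r+1$ functions $f_{n_i}$ satisfy a relation $\sum_ic_if_{n_i}=0$ with $\max_i|c_i|=1$. Evaluating it at $x_{k_j}$ and using (3.2), we get
$$\frac\theta d|c_j|\le s_j,\qquad\text{where }s_j=r\tau+\sum_{i>j}|c_i|.$$
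Thus $s_{j-1}\le(1+d/\theta)s_j$, and so $1<s_0\le(1+d/\theta)^{r+1}r\tau=1$. This contradiction proves (3.3).

Suppose that the run has $P\ge1$ deposits, and put $J=\lfloor(P-1)/r\rfloor$. For $1\le j\le J$, apply (3.3) to the deposits numbered $(j-1)r+1,\dots,jr+1$. This gives a function $q^{(j)}$ and an index $i_j$ with $q^{(j)}[i_j]\le-\tau$. By (3.2), we have $0\le q^{(k)}[i_j]\le1$ for $k>j$. Lemma 2.4 therefore applies to the matrix $(q^{(k)}[i_j])$. Since $P\le r(J+1)$, we obtain
$$P+1\le K\log_2(2R),\qquad\text{where }K=2r^2\big(1+(1+4r/\tau)^r\big).$$

Finally, let $N_l$ be the greatest length of an $l$-run, with $N_l=0$ if there is none. The $P$ deposits of an $l$-run divide the rest of it into at most $P+1$ runs of level $l+1$. So $N_l+1\le K\log_2(2R)\,(N_{l+1}+1)$. As $N_1=N$ and $N_{d+1}=0$, the lemma follows. □

**Theorem 3.2.** *Let $S$, $A$, $B$, $\{\alpha_n\}$ and $\{\lambda_n\}$ be as in Section 1, with $\Omega\ne\emptyset$, and assume (1.3). Suppose that $H=\mathbb R^d$ or, more generally, that all vectors $x_n-y_n$ lie in one $d$-dimensional subspace of $H$. Let $\{x_n\}$ be generated by (1.1), (1.2) and the box rule. Then $|M_n|\le3d^2+d$ and*
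$$\|x_n-z_0\|\le2D\cdot2^{-n^{1/d}/(2K)}\quad\text{for all }n\in\mathbb N,$$
*where $K=K(d,\theta)$ and $\theta$ is the constant of Lemma 2.1.*

*Proof.* We may assume that the first $n$ steps are performed without stopping. Put $\delta_i=\operatorname{dist}(x_i,\Omega)$ and $\varepsilon=\min_{i\le n}\delta_i$, so that $0<\varepsilon\le D$.

Since $\Omega\subset H_k$, we have $\ell_k(x_i)\le\delta_i$, and Lemma 2.1 gives $\ell_i(x_i)\ge\theta\delta_i$. By (2.2), all iterates lie in the ball with diameter $[x,z_0]$. Hence $\ell_k(x_i)\ge\ell_k(x_k)-D\ge-D$. Lemma 3.1 with $R=D/\varepsilon$ now yields $\varepsilon\le2D\cdot2^{-n^{1/d}/K}$.

For $i\le n$, we have $\|x_n-x\|\ge\|x_i-x\|\ge D-\delta_i$. Therefore (2.2) gives
$$\|x_n-z_0\|^2\le D^2-(D-\varepsilon)^2\le2D\varepsilon,$$
which is the desired estimate. □

Without (1.3), every selection rule still gives $x_n\to z_0$. Indeed, (2.2) implies $\|x_n-y_n\|\le2\|x_n-x_{n+1}\|\to0$, and the rest of the proof of [10, Theorem 3.1] applies unchanged.

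## 4. Lower bounds for the memory

In this section, $H=\mathbb R^d$, $A=0$, $\gamma=0$, and $B$ is the normal cone operator of $C$. Thus $z_n=x_n$ and $\Omega=F(S)$. We put $p=d-1$ and write points as $(\xi,w)$, with $\xi\in\mathbb R$ and $w=(w(1),\dots,w(p))$. We denote the standard basis of $\mathbb R^p$ by $e_1,\dots,e_p$, and put $\mathbf 1=(1,\dots,1)$ and $x=(-1,0)$.

**Theorem 4.1.** *Let $2\le h\le d-1$, $C=\mathbb R\times\mathbb R_+^{d-1}$ and $\alpha_n=0$. Consider any selection rule that always keeps fewer than*
$$m_h=\sum_{j=1}^h(d-1-j)$$
*cuts. Then there is a nonexpansive mapping $S:C\to\mathbb R^d$ such that $z_0=0$, $\operatorname{dist}(u,F(S))\le\sqrt2\,\|u-Su\|$ for all $u\in C$, and*
$$\|x_n-z_0\|\ge\tfrac12(4dn^2)^{-60h^2}\quad\text{for all }n\in\mathbb N.$$

The choice $h=d-1$ gives $m_h=(d-1)(d-2)/2$. The choice $h=2$ gives $m_h=2d-5$, with an exponent that does not depend on $d$.

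The cuts will be produced in stages. We first describe a single stage. It depends on an integer $N\ge4d$, through the numbers
$$\varepsilon=N^{-2},\quad\eta_l=\varepsilon^{3l},\quad\zeta=\eta_{h+1},\quad\sigma=\varepsilon^{10h^2},\quad\rho_l=\sigma^2\varepsilon^{8hl},\quad t=\sigma^3.$$
Note that $\varepsilon\le1/(16d^2)\le1/144$ and $(1+4\varepsilon)^N\le2$.

**The tree.** We grow a rooted tree with nodes $X_0,X_1,\dots,X_N$, created in this order. The root is $O=X_0$. We write $|X|$ for the level of a node $X$, with $|O|=0$. Its ancestors are $X^0=O,X^1,\dots,X^{|X|}=X$.

The node $Z=X_s$ arises from its *predecessor* $X=X_{s-1}$ by one of two moves.

* In a *descent*, allowed when $|X|<h$, the node $Z$ is a new child of $X$.
* In a *jump* at level $j$, where $1\le j\le|X|$, the node $Z$ is a new child of $X^{j-1}$.

The new node receives a *position* $\pi(Z)\in\{1,\dots,p\}$, different from $\pi(X^l)$ for $1\le l\le\min\{|X|,|Z|\}$. For each such $l$, we say that $Z$ *blocks* the position $\pi(X^l)$ at level $l$. The *address* of $Z$ is the set of the positions of $Z^1,\dots,Z^{|Z|}$.

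The *split level* of distinct nodes $Y$ and $Z$ is the least $l$ for which $Y^l$ and $Z^l$ are different or only one of them exists. A branch abandoned by a jump never grows again. Hence:

(T) If $Y$ is older than $Z$ and their split level is $l$, then $Z^l$ exists, and it is younger than $Y^l$ whenever the latter exists.

**The points.** Put $c_O=\mathbf 1$. Let $Z=X_s$ have level $j$ and predecessor $X$, and write $c=c_{Z^{j-1}}$. Define $b_Z=(1+4\varepsilon)^s\rho_j\in[\rho_j,2\rho_j]$ and
$$a_Z(i)=\begin{cases}c(i),&i=\pi(Z),\\ \eta_j(b_Z/b_{X^j})\,c(i),&\text{the move is a jump and }i=\pi(X^j),\\ (1-\varepsilon)c(i),&\text{otherwise}.\end{cases}$$
Put $c_Z=c-a_Z$ and $g_Z(w)=\langle a_Z,w\rangle/b_Z$. Then $\eta_jc\le a_Z\le c$. The vector $c_Z$ vanishes on the address of $Z$, and its other entries lie in $[\varepsilon^j,1]$.

Let $w_Z$ be the vector supported on the address of $Z$ which solves the triangular system $g_{Z^l}(w)=1$, $1\le l\le j$. In particular, $w_O=0$. Writing $i_l=\pi(Z^l)$, we have
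$$\sum_{k>l}w_Z(i_k)\le\zeta\rho_l\quad(l\ge0),\qquad(1-\zeta)b_{Z^l}\le c_{Z^{l-1}}(i_l)\,w_Z(i_l)\le b_{Z^l}\quad(l\ge1).\tag{4.1}$$
This follows by backward induction on $l$. The second estimate for the levels $k>l$ gives $0<w_Z(i_k)\le2\varepsilon^{1-h}\rho_k$. This implies the first estimate for level $l$, which in turn implies the second. From (4.1) we obtain
$$g_Z(w_X)=0\ \text{ for a descent},\qquad0\le g_Z(w_X)\le\eta_j+\zeta\ \text{ for a jump}.\tag{4.2}$$

**The cuts.** For a node $Y$, put $\psi_l(Y)=2+\log(b_{Y^l}/\rho_l)\in[2,3]$ if $1\le l\le|Y|$, and $\psi_l(Y)=0$ if $l>|Y|$. Let
$$v_Y=\varepsilon^2+\sum_{l=1}^h\eta_l\psi_l(Y)\in[\varepsilon^2,2\varepsilon^2].$$
Put $G_O=1$. For $Z$, $X$ and $j$ as above, put
$$G_Z=1+\sum_{l=1}^{j-1}\eta_l(g_{Z^l}-1)+\Lambda_Z(g_Z-1),\qquad\Lambda_Z=\frac{1-v_X}{1-g_Z(w_X)}\in[1-2\varepsilon^2,1].$$
Finally, for every node $Z$, define
$$x_Z=(-t+\sigma\langle\mathbf 1,w_Z\rangle,\ w_Z),\qquad L_Z(\xi,w)=-\xi+\sigma\langle\mathbf 1,w\rangle-tG_Z(w).$$
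The *cut of $Z$* is $\{L_Z\le0\}$. Note that $L_Z(x_Y)=t(1-G_Z(w_Y))$, and that this number is zero when $Z$ is an ancestor of $Y$.

Part (b) of the next lemma lets us avoid the cuts that are kept. Part (c) will make the mapping nonexpansive, although the iterates may violate cuts that were dropped.

**Lemma 4.2.** *Let $Z$ be a node of level $j\ge1$ with predecessor $X$.*

(a) *$G_Z(w_X)=v_X$, and $G_Z\ge\varepsilon^2$ on $\mathbb R^p_+$.*

(b) *Let $1\le l\le j$. Suppose that $Y^{l-1}=Z^{l-1}$, that $Y^l$ exists, and that $Z$ does not block $\pi(Y^l)$ at level $l$. Then $G_Z(w_Y)\ge1/3$. If $Y^l$ is also younger than $Z^l$, then $G_Z(w_Y)>1$.*

(c) *$G_Z(w_Y)\ge v_Y+\zeta$ for every node $Y\ne X$.*

*Proof.* (a) The equality follows from the choice of $\Lambda_Z$. The gradient of $G_Z$ is nonnegative, and (4.2) gives
$$G_Z(0)=v_X-\sum_{l=1}^{j-1}\eta_l-\Lambda_Zg_Z(w_X)\ge\varepsilon^2.$$

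(b) Put $i=\pi(Y^l)$. If $l=j$, then $G_Z(w_Y)=1+\Lambda_Z(g_Z(w_Y)-1)$, and (4.1) gives
$$g_Z(w_Y)\ge(1-2\varepsilon)\,b_{Y^l}/b_Z.$$
The right side is at least $1/3$. When $Y^l$ is younger than $Z$, it is at least $(1-2\varepsilon)(1+4\varepsilon)>1$.

If $l<j$, then $i$ is outside the address of $Z^l$, and so $a_{Z^{l+1}}(i)\ge\varepsilon^{4h}$. Since $w_Y(i)\ge\rho_l/2$, we get
$$G_Z(w_Y)\ge\eta_h\,g_{Z^{l+1}}(w_Y)\ge\varepsilon^{7h}\frac{\rho_l}{4\rho_{l+1}}>1.$$

(c) Let $l$ be the split level of $X$ and $Y$. If $l\le j$, and $Y^l$ exists and has a position not blocked by $Z$ at level $l$, then (b) gives the assertion. We exclude this case from now on.

By (a),
$$G_Z(w_Y)-v_Y=\sum_{k=1}^hE_k,\qquad E_k=\eta_k(\psi_k(X)-\psi_k(Y))+T_k,$$
where
$$T_k=\begin{cases}\eta_k(g_{Z^k}(w_Y)-1),&k<j,\\ \Lambda_Z(g_Z(w_Y)-g_Z(w_X)),&k=j,\\ 0,&k>j.\end{cases}$$
We always have $T_k\ge-\eta_k-\zeta$. Suppose that $k\le j$ and that $X^k$ and $Y^k$ have the same parent and the same position. Then (4.1) and (4.2) give, with $q=b_{Y^k}/b_{X^k}\in[\frac12,2]$,
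$$T_k\ge\eta_k\big(q-1-2\varepsilon^2|q-1|\big)-2\zeta.\tag{4.3}$$
The terms $E_k$ with $k<l$ vanish, except possibly $E_j$, which is at least $-2\zeta$ by (4.3). Each term with $k>l$ is at least $-5\eta_k$. Hence $\sum_{k\ne l}E_k\ge-8\varepsilon^3\eta_l$. Since $\zeta\le\varepsilon^3\eta_l$, it suffices to show that $E_l\ge\varepsilon^2\eta_l$. There are three cases.

If $Y^l$ does not exist, then $E_l\ge2\eta_l-\eta_l-\zeta\ge\varepsilon^2\eta_l$.

If $Y^l$ exists and $l>j$, then $Y$ lies in the branch abandoned by the jump from $X$ to $Z$. So $Y$ is older than $X$, and (T) gives $E_l\ge\eta_l\log(1+4\varepsilon)\ge\varepsilon^2\eta_l$.

In the remaining case, (4.3) applies with $k=l$ and $|q-1|\ge3\varepsilon$. Since $q-1-\log q\ge(q-1)^2/4$ for $0<q\le2$, we obtain
$$E_l\ge\eta_l(q-1)^2/5-2\zeta\ge\varepsilon^2\eta_l.\qquad\square$$

**Lemma 4.3.** *Let $Z$ be a node of level $j\ge0$.*

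(a) *$\nabla L_Z=(-1,u_Z)$, where $\|u_Z\|^2\le\zeta/4$.*

(b) *The vectors $-\nabla L_{Z^l}$ for $0\le l\le j$, together with the vectors $(0,e_i)$ for $i$ outside the address of $Z$, form a basis of $\mathbb R^d$. For $0\le s\le2$, all coefficients of $(1,sw_Z)$ in this basis are positive.*

*Proof.* The entries of $u_Z=\sigma\mathbf 1-t\nabla G_Z$ have absolute value at most $2t/\rho_h=2\varepsilon^{2h^2}$. This gives (a).

The vectors $a_{Z^1},\dots,a_{Z^j}$, restricted to the address of $Z$, form a triangular matrix. Its entries lie in $[0,1]$, and its diagonal entries are at least $\varepsilon^h$. Hence the $d$ vectors in (b) span $\mathbb R^d$.

The entries of $sw_Z/\sigma$ lie in $[0,\sigma]$ by (4.1). Forward substitution gives numbers $\omega_l$ such that $\sum_l\omega_la_{Z^l}$ agrees with $sw_Z/\sigma$ on the address and
$$\sum_l|\omega_l|\le(1+\varepsilon^{-h})^h\sigma\le\varepsilon^{h+1}.$$
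Since $\mathbf 1=\sum_{l=1}^ja_{Z^l}+c_Z$, we can write
$$\sigma\mathbf 1+sw_Z=t\sum_{l=1}^j\beta_l\nabla g_{Z^l}+\tilde c,\qquad\beta_l=(1+\omega_l)\frac{b_{Z^l}}{\rho_0}\in\left[\tfrac12\varepsilon^{8hl},4\varepsilon^{8hl}\right],$$
where $\tilde c$ vanishes on the address and is positive elsewhere.

Define $\mu_j,\dots,\mu_1$ by $\Lambda_{Z^l}\mu_l+\eta_l\sum_{k>l}\mu_k=\beta_l$. Backward induction gives $0<\mu_l\le2\beta_l$. Thus $\mu_0=1-\sum_{l\ge1}\mu_l$ is positive, and
$$(1,sw_Z)=-\sum_{l=0}^j\mu_l\nabla L_{Z^l}+(0,\tilde c).\qquad\square$$

*Proof of Theorem 4.1.* We use infinitely many stages. The first has $N=4d$, and a stage with parameter $N$ is followed by one with parameter $N^2$. We present to the rule the cuts of the nodes in order of creation, beginning each stage with its root. We first choose the moves, and then construct $S$.

*Step 1. The moves.* If $Y$ belongs to a later stage than $Z$, then (4.1) and Lemma 4.2(a) give
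$$L_Z(x_Y)\le\sigma^6+\sigma^5-\varepsilon^2\sigma^3<0,\tag{4.4}$$
where the parameters are those of the stage of $Z$. We shall maintain the following properties, in which $X$ is the node whose cut was presented last.

(I) The current iterate is $x_X$, and the cuts of all ancestors of $X$ are kept.

(II) If $Z$ is any other node of the current stage whose cut is kept, and $l$ is the split level of $Z$ and $X$, then $Z$ does not block $\pi(X^l)$ at level $l$.

Suppose that a new node $X$ satisfies (II) with respect to the cuts kept so far. This is automatic for a root. By (T), Lemma 4.2(b) and (4.4), all kept cuts other than those of its ancestors hold strictly at $x_X$. The cuts of its ancestors are available, by (I) at the previous step, and they hold with equality.

The vector $x_X-x$ is a positive multiple of $(1,sw_X)$ for some $s\in[1,2]$. So Lemma 4.3(b) shows that $x_X$ is the new projection. As $C$ is polyhedral, the last condition in (1.2) requires $x_X-x$ to remain a nonnegative combination of inner normals of active constraints. By uniqueness of the coefficients in Lemma 4.3(b), the rule must keep the cut of every ancestor. This proves (I).

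It remains to choose moves that preserve (II). We reserve position $p$ at level 1 for the last move of the stage, which is a jump to that position. No node of the stage blocks it. Before the last move, if $|X|<h$, we make any descent that respects this reservation. Clearly (II) is preserved in both cases.

Suppose that $|X|=h$. There are $m_h$ possible jumps, namely the pairs $(j,i)$ with $1\le j\le h$ and $i$ outside the address of $X^j$. Discard the pair $(1,p)$. For each node $Z\ne O$ of the stage whose cut is kept, let $l_Z=|Z|$ if $Z$ is an ancestor of $X$, and let $l_Z$ be the split level of $Z$ and $X$ otherwise. If $Z$ blocks a position $i$ at level $l_Z$, discard $(l_Z,i)$.

Fewer than $m_h$ cuts are kept, and one of them is the cut of $O$. Hence some pair $(j,i)$ remains, and we make this jump. Nodes with $l_Z<j$ are unaffected. Nodes with $l_Z\ge j$ split from the new node at level $j$. If $l_Z=j$, then $Z$ does not block $i$ there, by our choice. If $l_Z>j$, then the position blocked there is $\pi(X^j)\ne i$. Thus (II) is preserved.

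*Step 2. Comparison of the cuts.* Write $H_n=\{L_n\le0\}$ for the $n$th cut presented, and $\nabla L_n=(-1,u_n)$. Divide the indices into consecutive groups: the root of a stage forms one group, and the other nodes of that stage form the next. Below, $\varepsilon$, $\zeta$ and $t$ refer to the stage containing $x_n$. For $n=1$, we use the first value of $\varepsilon$ and put $t=1$. We have
$$L_k(x_n)\le t\ \text{ for all }k,\qquad L_n(x_n)\ge(1-\varepsilon)t,\tag{4.5}$$
$$L_k(x_n)\le0\quad\text{if }k\text{ is in an earlier group than }n,\tag{4.6}$$
$$L_k(x_n)\le L_n(x_n)-\zeta t\quad\text{if }k\ne n\text{ are in the same group}.\tag{4.7}$$

The first part of (4.5) follows from (4.4), the inequality $G_Z\ge0$ and the decrease of $\sigma$ from stage to stage. The second follows from Lemma 4.2(a) or, for the cut of a root, from (4.1). For (4.6), use (4.4) and note that the point of the last node of a stage satisfies every cut of that stage, by Lemma 4.2(b). Finally, (4.7) is Lemma 4.2(c).

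*Step 3. The mapping.* Put $F=\bigcap_kH_k$, which contains $0$. Let $y_n=2P_{H_n}x_n-x_n$, and put
$$\vartheta_{kn}=\frac{1+\langle u_k,u_n\rangle}{1+\|u_n\|^2}.$$
Lemma 4.3(a) gives $\vartheta_{kn}\ge3/4$. So (4.5) implies $L_k(y_n)=L_k(x_n)-2\vartheta_{kn}L_n(x_n)\le0$. Thus $y_n\in F$.

We claim that the mapping which fixes $F$ and sends each $x_n$ to $y_n$ is nonexpansive. For $z\in H_n$, and in particular for $z\in F$, we have $\|y_n-z\|\le\|x_n-z\|$. If $k$ is in an earlier group than $n$, then $y_k\in H_n$ and $x_n\in H_k$, so that
$$\|y_k-y_n\|\le\|y_k-x_n\|\le\|x_k-x_n\|.$$
If $k\ne n$ are in the same group, then $\vartheta_{kn}\ge1-\zeta/2$. By (4.5) and (4.7), we get $P_{H_n}x_n\in H_k$, and likewise $P_{H_k}x_k\in H_n$. Hence $y_k$ and $y_n$ are the images of $x_k$ and $x_n$ under the nonexpansive mapping $2P_{H_k\cap H_n}-I$. This proves the claim.

Extend this mapping by Theorem 2.2, follow it by $P_F$, and restrict the result to $C$. We obtain a nonexpansive mapping $S:C\to F$ with $Sx_n=y_n$ and $F(S)=C\cap F$. For this mapping, (1.1) produces exactly the cuts presented above.

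Let $u\in C$ and $s=\max\{0,\sup_kL_k(u)\}$. Then $u+(s,0)\in C\cap F$ and
$$s\le\sqrt2\operatorname{dist}(u,F)\le\sqrt2\,\|u-Su\|.$$
This is the error bound. The cuts of the roots force $\xi\ge0$ on $C\cap F$, and so $z_0=0$. Finally, if $x_n$ belongs to a stage with parameter $N$, then $N\le\max\{4d,n^2\}$ and $\|x_n\|\ge t/2=N^{-60h^2}/2$. □

We next allow cuts to be merged. A *method with $m$ half-spaces* starts from $Q_1=\mathbb R^d$ and puts $x_{n+1}=P_{C\cap Q_n\cap H_n}x$. It then chooses, deterministically from the history, an intersection $Q_{n+1}$ of at most $m$ closed half-spaces such that
$$Q_{n+1}\supset C\cap Q_n\cap H_n,\qquad P_{C\cap Q_{n+1}}x=x_{n+1}.$$
The method of [10, Theorem 3.1] has $m=1$.

**Theorem 4.4.** *Let $d\ge2$ and $N\ge2$. Let $\alpha_1=0$ and $\alpha_n=5/6$ for $n\ge2$. For every method with $d-1$ half-spaces, there are a polyhedron $C\subset\mathbb R^d$ and a nonspreading mapping $S:C\to\mathbb R^d$, depending on $N$, such that $D=1$, (1.3) holds with $\kappa=1$, and*
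$$\|x_N-z_0\|\ge\frac1{2d}(10dN)^{-3}.$$

*Proof.* Put $\eta=1/(10dN)$, $\rho=\eta^2$ and $t=\eta^3/d$. Define $v_i(\xi,w)=w(i)/\rho$ for $1\le i\le p$, and $v_0=1-\sum_{i\ge1}v_i$. Let $C=\{v_0\ge0,\dots,v_p\ge0\}$ and $C_+=C\cap\{\xi\ge0\}$.

All our cuts will contain $C_+$. Thus $C\cap Q_n$ contains $C_+$ and is preserved by increasing $\xi$. On $C\cap\{\xi\ge-1/2\}$, we have
$$1+\xi\le\|(\xi,w)-x\|\le1+\xi+\rho^2.\tag{4.8}$$
Take $H_1=\{\xi\ge-t\}$ and write $x_n=(-t_n,w_n)$, so that $t_2=t$. Since $\|x_n-x\|\ge1-t$, we have $t_n\le t+\rho^2\le2t$ for $n\ge2$.

Suppose that $2\le n<N$ and $t_n>0$. We claim that there are an index $i$ and a point $u=(\xi,w)\in C\cap Q_n$ with
$$-t_n\le\xi\le-t_n+2\rho^2,\qquad v_i(u)-v_i(x_n)\ge\max\{v_i(x_n),\eta\}.$$
If $v_i(x_n)\le\eta$ for some $i$, take $u=(1-2\eta)x_n+2\eta f$, where $f$ is the vertex of $C_+$ with $v_i(f)=1$.

Otherwise, $x_n$ is interior to $C$. Choose $e\ne0$ parallel to the boundaries of the $d-1$ or fewer half-spaces defining $Q_n$. Then $e\perp x_n-x$, so the $w$-component of $e$ is nonzero. Scale $e$ so that the largest absolute relative change of $v_0,\dots,v_p$ from $x_n$ to $x_n+e$ is $1$, and is attained by an increase of some $v_i$. Then $x_n+e\in C\cap Q_n$. By orthogonality, the first coordinate of $e$ has absolute value at most $2\rho^2$. Raising the first coordinate of $x_n+e$ to $-t_n$, if necessary, proves the claim.

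Put
$$g=\frac12+\frac{v_i-v_i(x_n)}{2\max\{v_i(x_n),\eta\}},\qquad\ell_n=-\xi-\frac{t_n}4(3+g),\qquad H_n=\{\ell_n\le0\}.$$
Then $g\ge0$ on $C$, $\ell_n(x_n)=t_n/8$ and $u\in H_n$. By (4.8), $t_{n+1}\ge t_n-3\rho^2$. Hence $t_n\ge t/2$ for all $n\le N$.

To define $S$, put $\tilde\ell_1=-\xi$ and $\tilde\ell_n=\ell_n+5t_n/8$ for $2\le n<N$. Let $F=\bigcap_{n<N}\{\tilde\ell_n\le0\}$. On $C$ we have $\tilde\ell_n\le-\xi$, and so $C\cap F=C_+$. Let $Sx_1=(1-2t,0)$. For $2\le n<N$, let $Sx_n$ be the mirror image of $x_n$ in $\{\tilde\ell_n=0\}$. Put $S=P_F$ elsewhere on $C$. Since $\tilde\ell_n(x_n)=6\ell_n(x_n)$, formula (1.1) produces the cuts chosen above.

The gradient of each $\tilde\ell_k$ has the form $(-1,u_k)$ with $\|u_k\|\le1/4$. For $2\le n<N$, it follows that
$$\tilde\ell_k(Sx_n)\le t_n-2\cdot\tfrac{15}{17}\cdot\tfrac34t_n<0.$$
Thus $S$ maps $C$ into $F$, and $\|Su-z\|\le\|u-z\|$ for all $u\in C$ and $z\in F$. Taking $z=Sv$, and then interchanging $u$ and $v$, shows that $S$ is nonspreading. Finally, $F(S)=C_+$, $z_0=0$ and $\operatorname{dist}(u,C_+)\le\|u-Su\|$ on $C$. □

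## 5. Applications

We now apply the results to Kelley's cutting-plane method [7]. Let $C\subset\mathbb R^d$ be compact and convex, and let $\varphi$ and $\Gamma$ be real convex functions on $\mathbb R^d$. We minimize $\varphi$ over the set $\{u\in C:\Gamma(u)\le0\}$, which is assumed to be nonempty.

As long as $\Gamma(x_n)>0$, the method chooses $s_n\in\partial\Gamma(x_n)$ and adds the cut $H_n=\{\ell_n\le0\}$, where
$$\ell_n(u)=\Gamma(x_n)+\langle s_n,u-x_n\rangle.$$
In (1.2), we replace $P_{C[M]}x$ by the minimizer of $\varphi$ over $C[M]$ that has least norm. The first iterate corresponds to $M=\emptyset$, and selection rules may use the functions $\ell_k$. Since $\varphi(x_n)$ never exceeds the optimal value, we measure the error by $\Gamma(x_n)$.

The upper bound needs no constraint qualification.

**Theorem 5.1.** *Suppose that $\|s_i\|\le L$ for all $i$, and let $\Delta$ be the diameter of $C$. With the box rule, the method keeps at most $3d^2+d$ cuts. If it performs $n$ steps, then*
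$$\min_{i\le n}\Gamma(x_i)\le2L\Delta\cdot2^{-n^{1/d}/K(d,1)}.$$

*Proof.* Let $U$ be the set of all $u\in C$ such that $(\varphi(u),\|u\|)$ is lexicographically smaller than $(\varphi(x_{n+1}),\|x_{n+1}\|)$. This set is convex, contains $x_1,\dots,x_n$, and is disjoint from $C[M_n\cup\{n\}]$. So Lemma 2.3 provides $E_n$ and (3.1), and the box rule is defined.

The proof of Lemma 3.1 uses no property of the projections other than (3.1) and $x_i\in C[M_i]$. Put $\delta_i=\Gamma(x_i)$ and $\varepsilon=\min_{i\le n}\delta_i$. Then $\varepsilon\le L\Delta$, $-L\Delta\le\ell_k(x_i)\le\delta_i$ and $\ell_i(x_i)=\delta_i$. The lemma, with $\theta=1$ and $R=L\Delta/\varepsilon$, gives the assertion. □

The lower bound holds even for a linear objective under Slater's condition.

**Theorem 5.2.** *Let $2\le h\le d-1$, $C=[-1,1]\times[0,1]^{d-1}$ and $\varphi(\xi,w)=\xi$. For every selection rule that always keeps fewer than $m_h$ cuts, there is a convex $\sqrt2$-Lipschitz function $\Gamma$, negative at some point of $C$ and differentiable at every iterate, such that*
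$$\Gamma(x_n)\ge\tfrac14(4dn^2)^{-60h^2}\quad\text{for all }n\in\mathbb N.$$

*Proof.* We have $x_1=(-1,0)$. Repeat Steps 1 and 2 of the proof of Theorem 4.1, presenting the functions $\ell_n=\chi_nL_n$. The weight $\chi_n$ is constant on each group and equals $1$ on the first. On passing from the group of $n$ to the next group, it is multiplied by $1-2\varepsilon$, with $\varepsilon$ as in (4.5). The parameter of each stage is used at most three times, and so $1/2\le\chi_n\le1$.

The additional faces of $C$ are inactive at every point $x_X$. Lemma 4.3(b) with $s=0$ shows that $x_X$ is the unique solution of the current linear program, and that the cuts of its ancestors must be kept. So both steps remain valid.

Put $\Gamma=\sup_k\ell_k$. By (4.5)–(4.7), we have $\sup_{k\ne n}\ell_k(x_n)<\ell_n(x_n)$. All the functions $\ell_k$ are $\sqrt2$-Lipschitz, and hence $\Gamma=\ell_n$ near $x_n$. The method therefore generates exactly these cuts. Finally, $\Gamma(1,0)\le-1/2$, and (4.5) gives $\Gamma(x_n)\ge t/4$. The estimate follows as at the end of the proof of Theorem 4.1. □
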